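\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Possible densities of eigenvalues]{Possible densities of eigenvalues in unitary ensembles with a fixed potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which limit densities of eigenvalues can occur, on the scale $N^{1/\alpha}$ with $\alpha>0$, in a unitary ensemble with a fixed locally Lipschitz potential $V$. Every limit solves the first order equation of Liu, Wang and Yan with some probability measure in place of their arcsine right-hand side. Leaving aside the limit concentrated at the origin, we find two sharp thresholds. If $V'=O(|x|^{\alpha-1})$, the measure is an arcsine law. If $\log(1+|V'|)=o(|x|^\alpha)$, the measures that occur form an explicit infinite-dimensional class, and all of them occur once the first bound is relaxed by any factor tending to infinity. If $\log(1+|V'|)$ may exceed $|x|^\alpha$ by such a factor, every probability measure occurs, and a bounded factor is not enough.
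\end{abstract}

\maketitle

\section{Introduction and main results}

Since Wigner's semicircle law, a basic problem on random matrices has been to find the limit density of eigenvalues of a given ensemble. This paper treats the inverse problem: which densities can be limits when the weight of the ensemble does not change with the order of the matrix?

By a \emph{potential} we mean a locally Lipschitz function $V:\R\to\R$ such that all moments of $\omega=e^{-V}$ are finite. The eigenvalues of the associated unitary ensemble have a joint density proportional to
\[
\prod_{j=1}^N\omega(x_j)\prod_{j<k}(x_j-x_k)^2 .
\]
Let $p_n$ be the orthonormal polynomials of $\omega$, with recurrence formula $xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1}$. The expected counting measure of the eigenvalues is $\rho_N=K_N(x)\omega(x)\,dx$, where
\begin{equation}\label{K}
K_N(z)=\sum_{j=0}^{N-1}|p_j(z)|^2=\max_{\deg P<N}\frac{|P(z)|^2}{\int|P|^2\omega\,dx}.
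\end{equation}
Write $D_c\mu$ for the image of a measure $\mu$ under $x\mapsto cx$. Throughout the paper we fix $\lambda>0$ and put
\[
\alpha=1/\lambda,\qquad \sigma_N=N^{-1}D_{N^{-\lambda}}\rho_N .
\]

Liu, Wang and Yan [LWY] showed that if $a_n/n^\lambda\to1/2$ and $b_n/n^\lambda\to b$, then $\sigma_N$ converges weakly to the solution of
\begin{equation}\label{ode}
\sigma-\lambda(x\sigma)'=\nu ,
\end{equation}
where $\nu$ is the arcsine law of $[b-1,b+1]$. (They also allow a slowly varying factor in the scale, which we do not.) In their Section 3 they solved \eqref{ode} for a general density on the right, as a moment problem. We ask which of these more general solutions come from an ensemble.

For any probability measure $\nu$, the only finite measure solving \eqref{ode} in the sense of distributions is
\begin{equation}\label{mix}
\sigma_\nu=\int_0^1D_{t^\lambda}\nu\,dt ,
\end{equation}
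as one sees by differentiating $t\phi(t^\lambda x)$ in $t$ for a test function $\phi$. We say that $V$ \emph{produces} $\nu$ if $\sigma_N\to\sigma_\nu$ weakly.

\begin{remark}\label{os}
No limit is lost in this way. Suppose $\sigma_N$ tends to a probability measure $\sigma$. Since $\rho_N$ increases with $N$, the measure $c^\alpha D_c\sigma$ increases with $c>0$. By the theorem of Olshen and Savage [OS] on $\alpha$-unimodal laws, this property is equivalent to a representation \eqref{mix}.
\end{remark}

We recall what is known. The densities of [LWY] are the Nevai--Ullman laws. They were obtained as zero distributions from the recurrence coefficients in [ND], and for Freud weights in [Ra] and [MS]. See [Va] and [KV] for the form \eqref{mix} and for more general prescribed coefficients. For the varying weights $e^{-NV}$ the limit is an equilibrium measure [SaT], and one can prescribe it by choosing $V$ from its logarithmic potential. That device fails for a fixed weight, which must serve on all scales at once. For fixed measures of compact support, restrictions on the zero distribution are proved in [TU]. On the circle every zero distribution occurs along a subsequence [SiT]. Baik [Ba] studied oscillating potentials on the circle which depend on $N$. We know of no earlier description of the limits that a fixed potential can have under a bound on its derivative.

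The answer involves the following class. For a probability density $f$ with $\int\log^+(1/|y|)f(y)\,dy<\infty$, put
\begin{equation}\label{g}
g(z)=\int\log|1-z/y|\,f(y)\,dy .
\end{equation}
We call such an $f$ \emph{admissible} if $g\ge0$ on $\R$ and
\begin{equation}\label{adm}
g(x)\,|y|f(y)\le g(y)\,|x|f(x)\qquad\text{for a.e. $(x,y)$ with } y/x>1 .
\end{equation}
Where $f>0$, this says that $g(x)/(|x|f(x))$ is non-decreasing in $|x|$ on each half-line. The class does not depend on $\lambda$.

We now give the results. Section 2 contains estimates of the kernel, which lead in Section 3 to the restrictions of Theorem \ref{A}. The examples of Theorems \ref{B} and \ref{Cc} are built in Section 4. All bounds on $V'$ are meant almost everywhere and for large $|x|$.

\begin{theorem}\label{A}
Suppose that a potential $V$ produces $\nu\neq\delta_0$.
\begin{enumerate}
\item If $V'(x)=O(|x|^{\alpha-1})$, then $\nu$ is the arcsine law of a compact interval containing $0$.
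\item If $\log(1+|V'(x)|)=o(|x|^\alpha)$, then $\nu$ has an admissible density.
\item If $\log(1+|V'(x)|)=O(|x|^\alpha)$, then $\nu(\{0\})=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{B}
Let $\psi(x)\to\infty$ as $x\to\infty$, however slowly. Every admissible density is produced by a potential with
\[
|V'(x)|\le\psi(|x|)\,|x|^{\alpha-1}.
\]
\end{theorem}

\begin{theorem}\label{Cc}
Let $\psi$ be as above. Every probability measure on $\R$ is produced by a potential with
\[
\log(1+|V'(x)|)\le\psi(|x|)\,|x|^{\alpha}.
\]
\end{theorem}

Thus the set of nondegenerate limits is the same in the whole range from $|V'|\le\psi|x|^{\alpha-1}$, with $\psi$ slow, to $|V'|\le\exp(o(|x|^\alpha))$, and \eqref{adm} describes it exactly. By parts (1) and (3) of Theorem \ref{A}, neither Theorem \ref{B} nor Theorem \ref{Cc} holds with a bounded $\psi$. We do not determine all the limits in the borderline case (3).

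\begin{remark}\label{ex}
Let $f$ be even, supported on $[-1,1]$ and non-increasing in $|x|$, and suppose that $g$ is defined and convex on $[-1,1]$. Then $g\ge0$ and $g(x)/x$ is non-decreasing on $(0,1)$, so $f$ is admissible. This covers the uniform density, for which $g'(x)=\frac12\log\frac{1+x}{1-x}$. It also covers all mixtures of the Ullman densities
\[
\frac p\pi\int_0^{\sqrt{1-x^2}}(x^2+w^2)^{p/2-1}\,dw,\qquad1\le p\le2,
\]
for which $g$ is a positive multiple of $|x|^p$ on $[-1,1]$ (see [SaT]). So the admissible class is infinite-dimensional.
\end{remark}

\begin{corollary}\label{D}
Call $V$ \emph{moderate} if $\log(1+|V'(x)|)=o(|x|^\alpha)$.
\begin{enumerate}
\item For $\lambda=1/2$ there is a potential with $|V'(x)|\le|x|\log\log|x|$ whose limit density is the triangle $(1-|x|)_+$. There is none with $V'(x)=O(|x|)$.
\item The semicircle law on $[-1,1]$ is the limit of $\sigma_N$ for some potential if and only if $\lambda\le1$, and for some moderate potential if and only if $\lambda=1/2$.
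\item Each density of \textup{[LWY]} with $\lambda>0$ and $|b|>1$ is the limit for some potential, but for no moderate one.
\end{enumerate}
\end{corollary}

\begin{remark}
Two known ideas suggested Theorem \ref{B}. One is the formula of Buyarov and Rakhmanov [BR], which writes an external field as an integral of Green functions. The other is the effect of many small holes of critical capacity [CM]: narrow wells of $V$ replace the Dirichlet condition for the Green function by a Robin condition. Condition \eqref{adm} expresses that the occupied part of a well can only grow with $N$. The proofs use no result from these two papers.
\end{remark}

\section{Estimates of the kernel}

Let $d$ be the hyperbolic distance in the upper half-plane $\C_+$. For a finite measure $\mu$ on $\R$ put
\[
\ell(z,y)=\log\frac{|z-y|}{|i-y|},\qquad L\mu(z)=\int\ell(z,y)\,d\mu(y).
\]
We have $\ell(z,y)\le\log(1+|z|)$. For $z\in\C_+$ the function $\ell(z,\cdot)$ is continuous and vanishes at infinity. Also
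\begin{equation}\label{dil}
L\mu(z/\tau)=L\mu(i/\tau)+L(D_\tau\mu)(z),\qquad\tau>0 .
\end{equation}

The first lemma is a form of the familiar comparison between $\rho_n$ and the zeros of $p_n$; compare [Si] and [SwT].

\begin{lemma}\label{L1}
For $n\ge1$ and $z\in\C_+$,
\[
\left|\tfrac12\log K_n(z)-\tfrac12\log K_n(i)-L\rho_n(z)\right|\le3\,d(z,i).
\]
\end{lemma}

\begin{proof}
By the Christoffel--Darboux formula, $K_n(z)=|p_n(z)|^2h(z)/\Im z$, where $h=-a_n\Im(p_{n-1}/p_n)$ is positive and harmonic. Harnack's inequality gives $|\nabla\log h|\le1/\Im z$. Hence $|\nabla(\frac12\log K_n-\log|p_n|)|\le1/\Im z$.

Let $\Pi$ be the projection of $L^2(\omega)$ onto the polynomials of degree less than $n$. On its range consider $\Pi(z-x)^{-1}\Pi$ and $(z-\Pi x\Pi)^{-1}$. Both have norm at most $1/\Im z$, and both send $(z-x)P$ to $P$ when $\deg P<n-1$. So their difference has rank at most one. Taking traces,
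\[
\left|\int\frac{d\rho_n(y)}{z-y}-\frac{p_n'(z)}{p_n(z)}\right|\le\frac2{\Im z}.
\]
Therefore $|\nabla(\frac12\log K_n-L\rho_n)|\le3/\Im z$. Integrate along a geodesic.
\end{proof}

For real $T,t\ge1$ define $V_T(x)=V(T^\lambda x)$ and
\[
u_{T,t}(z)=\frac1{2T}\log K_{\lfloor tT\rfloor}(T^\lambda z),\qquad
\sigma_{T,t}=\frac1TD_{T^{-\lambda}}\rho_{\lfloor tT\rfloor}.
\]
Both $u_{T,t}$ and $\sigma_{T,t}$ are non-decreasing in $t$.

\begin{lemma}\label{L2}
Let $T\ge2$, $1\le t<t'$, $0<\delta\le1$, $\eta>0$, and let $E\subset[-R,R]$ be compact. Suppose that $|V_T(y)-V_T(x)|\le\Omega$ whenever $x\in E$ and $|y-x|\le\delta$. Then, with $C=C(t',R)$,
\[
\int_E(u_{T,t'}-u_{T,t})(x+i\eta)\,d\sigma_{T,t}(x)\le C\Big(\frac{\Omega+\log(T/\delta)}T+\frac\eta\delta\Big).
\]
\end{lemma}

\begin{proof}
If $\deg P<n$, expansion in Legendre polynomials and the Bernstein--Walsh inequality give
\[
|P(x+i\eta)|^2\le\frac{n^2}{2\delta}\,e^{2n\eta/\delta}\int_{x-\delta}^{x+\delta}|P(y)|^2dy .
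\]
By \eqref{K} it follows that for $x\in E$
\[
T^{\lambda-1}K_{\lfloor t'T\rfloor}\big(T^\lambda(x+i\eta)\big)e^{-V_T(x)}\le A:=t'^2T\delta^{-1}e^{\Omega+2t'T\eta/\delta}.
\]
The $p_j$ have real zeros, so $u_{T,t}(x+i\eta)\ge u_{T,t}(x)$. Thus the integrand is at most $(2T)^{-1}\log(A/w(x))$, where $w$ is the density of $\sigma_{T,t}$. Since $w\log(1/w)\le1$, the integral is at most $(t\log A+2R)/(2T)$.
\end{proof}

\section{Restrictions on the density}

In this section we prove Theorem \ref{A}. Each of its three hypotheses implies the next, so we begin by assuming only that of (3).

\medskip\noindent\textbf{Step 1. An inequality between two scales.}
Fix $q>1$ and put
\[
v_T=\frac{u_{T,q}-u_{T,1}}{q-1},\qquad\mu_T=\frac{\sigma_{T,q}-\sigma_{T,1}}{q-1},\qquad\gamma(T)=v_T(i).
\]
All three are non-negative. Since $\sigma_{T,t}\to tD_{t^\lambda}\sigma_\nu=\int_0^tD_{s^\lambda}\nu\,ds$, we have
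\[
\mu_T\longrightarrow\nu_q:=\frac1{q-1}\int_1^qD_{s^\lambda}\nu\,ds
\]
weakly as $T\to\infty$. By Lemma \ref{L1},
\begin{equation}\label{rep}
v_T(z)=\gamma(T)+L\mu_T(z)+O\big(d(z,i)/T\big).
\end{equation}
Choose $T_j\ge j$ with $\gamma(T_j)\le\inf_{T\ge j}\gamma(T)+1/j$. Then $\gamma(T_j)$ tends to $\gamma_q:=\liminf\gamma(T)\in[0,\infty]$, and
\begin{equation}\label{min}
\gamma(tT_j)\ge\gamma(T_j)-1/j\qquad(t\ge1).
\end{equation}

Fix $t\ge q$, put $\tau=t^\lambda$, and let $\phi\ge0$ be Lipschitz with support in $[-R,R]$. Set
\[
G_T=1+\operatorname*{ess\,sup}_{|x|\le R+1}|V_T'(x)|,\qquad\eta=\frac1{TG_T},\qquad e_T=\frac{\log(TG_T)}T .
\]
Then $e_T=O(1)$, and $e_T\to0$ under the hypothesis of (2). Observe that
\[
v_{tT}(z/\tau)=\frac{u_{T,tq}(z)-u_{T,t}(z)}{t(q-1)},\qquad(q-1)\mu_T\le\sigma_{T,t}.
\]
Lemma \ref{L2} with $\delta=1/G_T$ and $\Omega=1$, together with $v_T\ge0$, gives
\begin{equation}\label{key}
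\int\phi(x)v_T(x+i\eta)\,dD_\tau\mu_{tT}(x)-\int\phi(y)\,v_{tT}\Big(\frac{y+i\eta}\tau\Big)d\mu_T(y)\ge-Ce_T .
\end{equation}

Weak convergence does not allow us to pass to the limit in either integral alone. In the difference, however, the logarithmic singularities cancel. (A similar symmetrization is used for the vorticity equation in [Sc].) After we insert \eqref{rep} and \eqref{dil}, at the cost of an error $O(e_T)$, the double integrals combine into one with the kernel
\[
\kappa_\eta(x,y)=\phi(x)\ell(x+i\eta,y)-\phi(y)\ell(y+i\eta,x).
\]
This depends on $\eta$ only through the term $(\phi(x)-\phi(y))\log|x-y+i\eta|$. Hence $\kappa_0$ is bounded and continuous on $\R^2$, and $|\kappa_\eta-\kappa_0|\le\eta\operatorname{Lip}\phi$. The functional
\[
B(\mu)=\iint\kappa_0(x,y)\,dD_\tau\mu(x)\,d\mu(y)-L\mu(i/\tau)\int\phi\,d\mu
\]
is therefore bounded and weakly continuous on probability measures. From \eqref{key} and \eqref{min} we obtain
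\begin{equation}\label{key2}
\gamma(T_j)\Big(\int\phi\,d(D_\tau\nu_q-\nu_q)+o(1)\Big)+B(\nu_q)\ge-Ce_{T_j}-o(1).
\end{equation}

\medskip\noindent\textbf{Step 2. Proof of (3).}
If $\gamma_q=\infty$, then \eqref{key2} for all $\phi$ gives $D_\tau\nu_q\ge\nu_q$. The masses agree, so $\nu_q$ is invariant under $D_\tau$. This forces $\nu_q=\delta_0$ and $\nu=\delta_0$, which was excluded. Hence $\gamma_q<\infty$, and by \eqref{rep}
\[
v_{T_j}\longrightarrow g_q:=\gamma_q+L\nu_q
\]
locally uniformly in $\C_+$. In particular $g_q\ge0$. An atom of $\nu_q$ at $x$ would force $g_q(x+i\eta)\to-\infty$ as $\eta\downarrow0$. So $\nu(\{0\})=\nu_q(\{0\})=0$.

\medskip\noindent\textbf{Step 3. Proof of (2).}
Now $e_T\to0$, so \eqref{key2} becomes
\[
\gamma_q\int\phi\,d(D_\tau\nu_q-\nu_q)+B(\nu_q)\ge0\qquad(\tau\ge q^\lambda).
\]
Let $q\downarrow1$ along a sequence on which $\gamma_q\to\gamma_*\in[0,\infty]$. Since $\nu_q\to\nu$, the argument of Step 2 excludes $\gamma_*=\infty$. The inequality thus holds for $\gamma_*$, $\nu$ and all $\tau>1$.

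Put $g=\gamma_*+L\nu$; we shall see that this agrees with \eqref{g}. We have $g\ge0$ on $\C_+$, hence on $\C$ by symmetry and monotone convergence. So $\nu$ has no atoms and
\begin{equation}\label{gb}
0\le g(z)\le\gamma_*+\log(1+|z|).
\end{equation}
The integrals of $|\ell(x,\cdot)|$ against $\nu$ and $D_\tau\nu$ are consequently locally bounded in $x$. We may therefore separate the two terms of $\kappa_0$ in $B(\nu)$. By \eqref{dil} the result is the inequality of measures
\begin{equation}\label{meas}
g(x)\,dD_\tau\nu(x)\ge g(x/\tau)\,d\nu(x)\qquad(\tau>1).
\end{equation}

We show that $\nu$ is absolutely continuous. Let $Z$ be the union of the open intervals on which $g=0$ a.e. Near a point of $Z$, the function $g|_{\C_+}$ is bounded and harmonic with zero boundary values a.e. So it vanishes continuously on $Z$ and extends harmonically by odd reflection. By Stieltjes inversion $\nu$ has a density on $Z$.

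Next integrate \eqref{meas} over $1<\tau<2$. The measure $\int_1^2D_\tau\nu\,d\tau$ is absolutely continuous, so $\nu$ has a density on the set where $\int_1^2g(x/\tau)\,d\tau>0$. Every other $x\ne0$ lies in $Z$ or is one of the countably many endpoints of its components. Since there are no atoms, $\nu=f\,dx$. Now \eqref{meas} and Fubini's theorem give \eqref{adm}.

It remains to identify $g$. Finiteness of $g(0)$ gives $\int\log^+(1/|y|)\,d\nu<\infty$, and the integral in \eqref{g} equals $g(z)-g(0)$. By \eqref{adm} there is $y_0\ne0$, say $y_0>0$, with $g(x)/x\le Cf(x)$ a.e. on $(0,y_0)$. Hence $\eps^{-1}\int_0^\eps g\,dx\to0$. On the other hand,
\[
\frac1\eps\int_0^\eps g\,dx-g(0)=\int m(\eps/y)\,d\nu(y),\qquad m(s)=\int_0^1\log|1-s\theta|\,d\theta .
\]
The function $m$ is continuous and bounded below, and $m(0)=0$. Fatou's lemma gives $g(0)\le0$. So $g(0)=0$ and $f$ is admissible.

\medskip\noindent\textbf{Step 4. Proof of (1).}
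Let $\phi\ge0$ be continuous with compact support $E\subset\R\setminus\{0\}$. Near $E$ we now have $|V_T'|\le CT$. Apply Lemma \ref{L2} with $t=1$, $t'=q$, a fixed small $\delta$, $\eta=\delta^2$ and $\Omega=CT\delta$. Along $T_j$ we get
\[
0\le\int\phi\,g_q\,d\sigma_\nu\le\int\phi(x)g_q(x+i\delta^2)\,d\sigma_\nu(x)\le C\delta .
\]
Let $J$ be the interior of the smallest interval containing $0$ and the support of $\nu$. The density of $\sigma_\nu$ is positive on $J\setminus\{0\}$, so letting $\delta\to0$ gives $g_q=0$ a.e. on $J$. Along the sequence of Step 3, $g_q\to g$ as distributions on $\R$. Hence $J\subset Z$.

For a compact interval $J'\subset J$, let $G_{J'}$ be the Green function of its complement with pole at infinity. By \eqref{gb}, the function $g-G_{J'}$ is bounded above. It is subharmonic off $J'$ and has zero boundary values, so $g\le G_{J'}$. If $J$ were unbounded, letting $J'\uparrow J$ would give $g\equiv0$, which is impossible. So $J$ is bounded. Then $g-G_{\bar J}$ is bounded and harmonic off $\bar J$, with zero boundary values except possibly at two points. Thus $g=G_{\bar J}$, and $\nu$ is the arcsine law of $\bar J$. \qed

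\section{Proofs of Theorems \ref{B} and \ref{Cc}}

Given $\psi$, choose $M:[1,\infty)\to[2,\infty)$ to be a non-decreasing $1$-Lipschitz function of $\log\log(ex)$ which tends to infinity so slowly that $e^{2M(x)^2}\le\psi(x)$ for large $x$. Then
\begin{equation}\label{M}
0\le M'(x)\le\frac1x,\qquad M(x)=O(\log\log x),\qquad M(x^p)\le M(x)+\log p\quad(p\ge1).
\end{equation}

\medskip\noindent\textbf{Construction for Theorem \ref{B}.}
Let $f$ be admissible, and let $\sigma$ denote both the measure \eqref{mix} for $\nu=f\,dx$ and its density. Put
\[
k(x)=|x|\sigma(x)=\alpha\int_{y/x>1}|x/y|^\alpha f(y)\,dy,\qquad u(z)=\int\log|1-z/y|\,d\sigma(y).
\]
The function $\log^+(1/|y|)$ is $\sigma$-integrable, and $u$ is continuous on $\C\setminus\{0\}$. The function $k$ is the density of $\sigma$ in the variable $\log|x|$. It is continuous on $\R\setminus\{0\}$, is at most $\alpha$, and tends to zero at $0$ and $\pm\infty$. Hence
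\[
\varpi(h):=h+\sup\{|k(x)-k(y)|:x/y>0,\ |\log(x/y)|\le h\}\longrightarrow0\qquad(h\to0).
\]
For $x\ne0$, $s\ge0$ and $T>0$ define
\begin{equation}\label{Phi}
\Phi_T(x,s)=T\,(u-sk)(x/T^\lambda)=\int_0^T\big[g(y)-s|y|f(y)\big]_{y=x/t^\lambda}\,dt ,
\end{equation}
and set $\Phi_0=0$. The second equality follows from \eqref{mix}. Note that $\Phi_{c^\alpha T}(cx,s)=c^\alpha\Phi_T(x,s)$ for $c>0$.

Where $k(x)>0$, let $r(x)$ be the essential infimum of $g(y)/(|y|f(y))$ over the set $\{y:y/x>1,\ f(y)>0\}$. It is finite, non-negative and non-decreasing in $|x|$ on each half-line. The quantity $g(y)-r(x)|y|f(y)$ is non-negative for a.e. $y$ beyond $x$. By \eqref{adm} it is non-positive for a.e. $y$ between $0$ and $x$. So \eqref{Phi} gives
\begin{equation}\label{max}
\sup_{T\ge0}\Phi_T(x,s)=\Phi_N(x,s)\qquad\text{if } k(x/N^\lambda)>0\text{ and } s=r(x/N^\lambda).
\end{equation}

Let $t_0=1$ and $t_{j+1}=t_je^{1/M(t_j)}$. We call the intervals $I=\pm[t_j,t_{j+1})$ \emph{cells}. A cell has logarithmic length $h_I=1/M(t_j)$ and centre $y_I=\pm\sqrt{t_jt_{j+1}}$. For $x\in I$ put
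\begin{align}
s(x)&=\min\Big\{h_I\log\frac{h_I}{2|\log(x/y_I)|},\ \varpi(h_I)^{-1/2}\Big\},\notag\\
Q(x)&=|x|^{\alpha/2}+\max_{0\le T\le M(|x|)|x|^\alpha}\Phi_T(x,s(x)).\label{Q}
\end{align}
Extend $Q$ linearly to $[-1,1]$ and let $V=2Q$. Then $Q(x)\ge|x|^{\alpha/2}$ everywhere, so all moments are finite.

The function $s$ is non-negative and vanishes at the ends of each cell. Since $\varpi(h)\ge h$, it satisfies $|s'(x)|\le2e^{M(|x|)^2}/|x|$. The maximum in \eqref{Q} equals $|x|^\alpha H_\pm(M(|x|),s(x))$, where $H_\pm(M,s)=\max_{0\le T\le M}\Phi_T(\pm1,s)$. By \eqref{Phi}, and because $g$ is bounded on $[-1,1]$,
\[
0\le H_\pm\le CM,\qquad0\le\partial_MH_\pm\le C,\qquad|\partial_sH_\pm|\le\alpha M .
\]
Hence $V$ is locally Lipschitz and $|V'(x)|\le C|x|^{\alpha-1}M(|x|)e^{M(|x|)^2}$. This gives the bound in Theorem \ref{B}. To find the limit density we need three lemmas.

\begin{lemma}\label{disc}
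Take finitely many disjoint intervals $I\subset\R\setminus\{0\}$ of logarithmic length at most $h\le1/2$. Let $\mu_I$ be a measure of mass $\theta_I\sigma(I)$, $0\le\theta_I\le1$, carried by the middle half of $I$ in the logarithmic scale. Put $\tilde\sigma=\sum\theta_I\sigma|_I$. Then, uniformly in real $x\neq0$,
\[
\sum_{I\not\ni x}\int\log|1-x/y|\,d\mu_I(y)=\int\log|1-x/y|\,d\tilde\sigma(y)+O\big(h\log(1/h)\big).
\]
For a fixed $z\in\C_+$ in place of $x$, the error is $O(h)$.
\end{lemma}

\begin{proof}
For $y/x>0$ write $w(y)=|\log(y/x)|$. The intervals that meet $\{w\le h\}$ lie in $\{w\le2h\}$, where $\log|1-x/y|=\log w(y)+O(1)$. As $k\le\alpha$, they contribute $O(h\log(1/h))$ to the integral on the right. If such an $I$ does not contain $x$, then $w(y')\ge w(y)/5$ for $y'$ in its middle half and all $y\in I$. So the same bound holds on the left.

The derivative of $\log|1-x/y|$ with respect to $\log|y|$ has modulus at most $1+1/w(y)$ if $y/x>0$, and at most $1$ otherwise. The remaining intervals thus give an error at most
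\[
h+2h\int_{w\ge h}\frac{d\sigma}w=O\big(h\log(1/h)\big).
\]
Finally, for $z\in\C_+$ the function $\log|1-z/y|$ is Lipschitz in $\log|y|$.
\end{proof}

In the next two proofs we write $X=N^\lambda x$ and $m_I=\lfloor N\sigma(I/N^\lambda)\rfloor$. Only cells contained in $\{N^{\lambda/2}\le|X|\le N^{4\lambda}\}$ are used. There are $o(N)$ of them, and uniformly $h_I\to0$ and $1/h_I=O(\log\log N)$. Hence for large $N$
\begin{equation}\label{mI}
\Big|\frac{m_I}{Nh_I}-k(x)\Big|\le2\varpi(h_I)\qquad(X\in I).
\end{equation}

\begin{lemma}\label{low}
For $z\in\C_+$, $\liminf\frac1{2N}\log K_N(N^\lambda z)\ge u(z)$.
\end{lemma}

\begin{proof}
Let $P(X)=\prod(1-X/y_I)^{m_I}$, the product being over all the cells just described. Then $\deg P<N$, because $\sigma$ charges every neighbourhood of $0$. Apply Lemma \ref{disc} to the intervals $I/N^\lambda$, with mass $m_I/N$ at each centre. The mass of $\sigma-\tilde\sigma$ tends to zero. So
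\begin{equation}\label{Pz}
N^{-1}\log|P(N^\lambda z)|\longrightarrow u(z).
\end{equation}

Since $k\le\alpha$, the negative part of $\log|1-x/y|$ is bounded in $L^2(\sigma)$ uniformly in real $x$. By the Cauchy--Schwarz inequality, $\int\log|1-x/y|\,d\tilde\sigma\le u(x)+o(1)$. If $X$ lies in one of our cells $I$, then
\[
|1-X/y_I|\le2|\log(X/y_I)|\le e^{-s(X)/h_I}.
\]
Using \eqref{mI} and $s(X)\le\varpi(h_I)^{-1/2}$, we obtain the uniform bounds
\begin{align}
\log|P(X)|&\le Nu(x)+o(N)&&\text{on }\R,\label{P1}\\
\log|P(X)|&\le\Phi_N(X,s(X))+o(N)&&\text{on our cells}.\label{P2}
\end{align}
We claim that $\log|P(X)|\le Q(X)-\frac12|X|^{\alpha/2}+o(N)$ uniformly on $\R$.

\emph{Case 1.} $|X|<1$ or $M(|X|)|X|^\alpha<N$. Here $x\to0$ uniformly, so $u(x)\le\int\log(1+|x/y|)\,d\sigma=o(1)$. Use \eqref{P1}.

\emph{Case 2.} $1\le|X|\le N^{3\lambda}$ and $M(|X|)|X|^\alpha\ge N$. For large $N$ the point $X$ lies in one of our cells, and $T=N$ is allowed in \eqref{Q}. Use \eqref{P2}.

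\emph{Case 3.} $|X|>N^{3\lambda}$. Here $\log|P(X)|\le|X|^{\alpha/3}\log(1+|X|)\le\frac12|X|^{\alpha/2}$ for large $N$.

Thus $\int P^2\omega\,dX\le e^{o(N)}$, and the lemma follows from \eqref{K} and \eqref{Pz}.
\end{proof}

\begin{lemma}\label{up}
For $z\in\C_+$, $\limsup\frac1{2n}\log K_n(n^\lambda z)\le u(z)$.
\end{lemma}

\begin{proof}
Fix $0<\eps<1$. Choose a union $E\subset\{x\neq0:k(x)>0\}$ of at most two compact intervals such that $\sigma(E^c)<\eps$ and
\[
\int_{E^c}\big|\log|1-z/y|\big|\,d\sigma(y)<\eps,\qquad\sup_{x\in E}\int_{E^c}\log(1+|x/y|)\,d\sigma(y)<\eps .
\]
To do so, first take $R$ large and then let $E$ nearly exhaust $\{k>0\}\cap[-R,R]$. The function $r$ is bounded on $E$.

Let $N\to\infty$ through real values, and use the cells $I\subset N^\lambda E$. For large $N$ we have $m_I\ge1$ and $\sum m_I\ge(1-\eps)N$. Put
\[
r_I=r(y_I/N^\lambda),\qquad d_I=\tfrac14h_Ie^{-r_I/h_I},\qquad J_I=\{X\in I:0\le\log(X/y_I)\le d_I\}.
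\]
For large $N$ we have $s\ge r_I$ on $J_I$. Since $\Phi_T$ is non-increasing in $s$, homogeneity and \eqref{max} give on $J_I$
\[
Q(X)\le|X|^{\alpha/2}+|X/y_I|^\alpha\Phi_N(y_I,r_I)=\Phi_N(y_I,r_I)+o(N).
\]

Let $\deg P<(1-\eps)N$ and $\int|P|^2\omega\,dX=1$. Divide $J_I$ into $2m_I$ pieces of equal logarithmic length and keep every second piece. Each piece has length at least $e^{-o(N)}$. So each kept piece contains a node $X_a$ with
\begin{equation}\label{node}
\log|P(X_a)|\le\Phi_N(y_I,r_I)+o(N).
\end{equation}
All errors here and below are uniform in $P$ and in the nodes. By Lagrange interpolation at all the nodes,
\begin{equation}\label{lag}
P(N^\lambda z)=\sum_aP(X_a)\prod_{c\ne a}\frac{1-N^\lambda z/X_c}{1-X_a/X_c}.
\end{equation}

Apply Lemma \ref{disc} with mass $1/N$ at each point $X_c/N^\lambda$. Now $\tilde\sigma\le\sigma|_E$, and the mass of the difference tends to zero. Hence each numerator product in \eqref{lag} has modulus at most $e^{N(u(z)+\eps+o(1))}$. For $X_a\in I$ and $x_a=X_a/N^\lambda$, the same lemma and the Cauchy--Schwarz inequality give
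\[
\frac1N\sum_{X_c\notin I}\log\Big|1-\frac{X_a}{X_c}\Big|=\int_E\log\Big|1-\frac{x_a}y\Big|\,d\sigma(y)+o(1)\ge u(y_I/N^\lambda)-\eps-o(1).
\]

Number the $m=m_I$ nodes in $I$ consecutively. Then $|1-X_a/X_c|\ge|a-c|d_I/(4m)$. The product of these factors over $c\ne a$ is at least
\[
\Big(\frac{d_I}{4m}\Big)^{m-1}\frac{(m-1)!}{2^{m-1}}\ge\Big(\frac{d_I}{8e}\Big)^m=\exp\big(-Nr_Ik(y_I/N^\lambda)+o(N)\big),
\]
by \eqref{mI} and $m\le\alpha Nh_I$. So each denominator product in \eqref{lag} has modulus at least $\exp(\Phi_N(y_I,r_I)-\eps N-o(N))$. The term $\Phi_N(y_I,r_I)$ cancels against \eqref{node}, and we get
\[
\tfrac12\log K_n(N^\lambda z)\le N\big(u(z)+2\eps+o(1)\big)\qquad(n\le(1-\eps)N).
\]
Apply this with $N=n/(1-\eps)$ at the point $(1-\eps)^\lambda z$, and then let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
By Lemmas \ref{L1}, \ref{low} and \ref{up}, we have $L\sigma_N(z)\to u(z)-u(i)=L\sigma(z)$ on $\C_+$. So every vague limit point $\sigma_*$ of $\sigma_N$ satisfies $L\sigma_*=L\sigma$. Differentiating, we see that $\sigma_*$ and $\sigma$ have the same Stieltjes transform. Thus $\sigma_*=\sigma$. As $\sigma$ has mass one, the convergence is weak.
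\end{proof}

\begin{proof}[Proof of Theorem \ref{Cc}]
This time the wells are so narrow that a typical occupied well holds one eigenvalue. Write $M_n=M(n)$.

\emph{The weight.} Choose numbers $\beta_n$ with $2/M_n\le|\beta_n|\le M_n$ whose empirical measures tend to $\nu$. For this, take any sequence equidistributed according to $\nu$ and move each term to a nearest allowed value. Choose $x_n$ successively so that
\[
|x_n-n^\lambda\beta_n|\le n^\lambda/M_n,\qquad|x_n-x_j|\ge n^{\lambda-1}/M_n\quad(j<n).
\]
This is possible because the excluded intervals have total length less than $2n^\lambda/M_n$. Then
\begin{equation}\label{xn}
\frac{n^\lambda}{M_n}\le|x_n|\le2M_nn^\lambda,\qquad\frac1N\sum_{n\le N}\delta_{x_n/N^\lambda}\longrightarrow\sigma_\nu .
\end{equation}
The limit follows by dividing the indices into blocks on which $n/N$ is nearly constant. Put $q=1+2\alpha$, $d_n=\exp(-ne^{M_n^2})$, and
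\[
\omega_n(x)=\frac{e^{-nM_n}}{d_n}\exp\Big(-\Big|\frac{x-x_n}{d_n}\Big|^q\Big),\qquad e^{-V}=\omega=\sup_{n\ge1}\omega_n .
\]
All moments are finite, since $\omega\le\sum\omega_n$.

If $\omega_n(x)\ge\omega_1(x)$, then $|x-x_n|^q\le d_n^q\log(1/d_n)+C(1+|x|)^q$, so $|x_n|\le C(1+|x|)$. Thus $V$ is locally the minimum of finitely many $C^1$ functions. For large $|x|$, \eqref{M} and \eqref{xn} show that such an $n$ satisfies $M_n\le M(|x|)+C$ and $n\le CM(|x|)^\alpha|x|^\alpha$. Hence
\[
\log\big(1+|(\log\omega_n)'(x)|\big)\le qne^{M_n^2}+C\log|x|\le e^{2M(|x|)^2}|x|^\alpha ,
\]
which gives the required bound on $V'$.

\emph{A test polynomial.} Fix $0<\eps<1/3$. Below $M=M_N$, $l=\lfloor\eps N\rfloor$, and $C$ depends only on $\eps$ and $\lambda$. For $\eps N\le m\le(1-2\eps)N$ let $B_m=\{|x-x_m|\le d_m^{1/2}\}$ and
\[
P(x)=\Big(\frac x{x_m}\Big)^l\prod_{j\le N-l,\ j\ne m}\frac{x-x_j}{x_m-x_j}.
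\]
This polynomial has degree $N-1$. For $|x-x_m|\le d_m$ each linear factor is $1+O(d_mN^C)$. So, with an absolute constant $c>0$ and for large $N$,
\begin{equation}\label{main}
\int_{B_m}P^2\omega\,dx\ge ce^{-mM_m}\ge ce^{-(1-2\eps)NM}.
\end{equation}

We bound the denominator of $P$. By \eqref{xn}, $|x_m|\ge N^\lambda M^{-C}$. The points $x_j$ with $j\le N$ and $|x_j|\ge|x_m|/2$ have $j\ge NM^{-C}$, so they are at least $N^{\lambda-1}M^{-C}$ apart. The other points are at distance at least $|x_m|/2$ from $x_m$. Order the former on each side of $x_m$ and use $p!\ge N^pe^{-N}$. We find that the denominator has modulus at least $N^{\lambda(N-1)}M^{-CN}$.

For the numerator put $\xi_n=|x_n|/N^\lambda$ and $\zeta_n=\max(\xi_n,N^{-\lambda/2})$. If $x=x_n+d_ny$ and $w=1+|y|N^{-\lambda/2}$, then for $j\le N$
\[
|x|\le N^\lambda\zeta_nw,\qquad|x-x_j|\le2MN^\lambda(1+\xi_n)w,\qquad|x-x_n|\le N^\lambda d_nw .
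\]
Since $q\ge2\alpha$, we have $w^{2N}\le C^Ne^{|y|^q/2}$. Therefore
\begin{equation}\label{well}
\int P^2\omega_n\,dx\le M^{CN}e^{-nM_n}\zeta_n^{2l}(1+\xi_n)^{2(N-l)},
\end{equation}
with an extra factor $d_n^2$ when $n\le N-l$ and $n\ne m$. For large $N$ we distinguish three cases.

\emph{Case 1.} $n\le Ne^{-M^2/2}$. Then $\zeta_n\le e^{-\lambda M^2/3}$, so \eqref{well} is at most $e^{-2NM}$.

\emph{Case 2.} $Ne^{-M^2/2}<n\le N-l$ and $n\ne m$. Then $n\ge\sqrt N$, so $M_n\ge M-1$ and $d_n\le e^{-2NM}$. With the extra factor, the bound is again at most $e^{-2NM}$.

\emph{Case 3.} $n>N-l$. Then $M_n\ge M-1$, and \eqref{well} is at most $\exp(-nM_n+Cn\log M_n)$. The sum over these $n$ is at most $e^{-(1-\eps-o(1))NM}$.

The same pointwise bounds show that the integral of $P^2\omega_m$ outside $B_m$ is at most $M^{CN}\exp(-d_m^{-q/2}/4)\le e^{-2NM}$. Comparing with \eqref{main} and using \eqref{K}, we obtain, uniformly in $m$,
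\[
\rho_N(B_m)\ge\frac{\int_{B_m}P^2\omega\,dx}{\int P^2\omega\,dx}\ge1-o(1).
\]

The intervals $B_m$ are disjoint for large $N$, their lengths tend to zero, and $\rho_N$ has mass $N$. So for every bounded uniformly continuous $\phi$,
\[
\Big|\int\phi\,d\sigma_N-\frac1N\sum_{n\le N}\phi(x_n/N^\lambda)\Big|\le6\eps\|\phi\|_\infty+o(1).
\]
Since $\eps$ is arbitrary, \eqref{xn} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{D}]
(1) The uniform density on $[-1,1]$ is admissible by Remark \ref{ex}. For $\alpha=2$ it gives $\sigma(x)=|x|\int_{|x|}^1y^{-2}dy=1-|x|$ on $[-1,1]$. Apply Theorem \ref{B} and Theorem \ref{A}(1).

(2) For $\sigma(x)=\frac2\pi\sqrt{1-x^2}$, the right side of \eqref{ode} is
\[
f(x)=\frac2\pi\,\frac{1-\lambda+(2\lambda-1)x^2}{\sqrt{1-x^2}},\qquad|x|<1 .
\]
This is non-negative exactly when $\lambda\le1$, so the first assertion follows from Remark \ref{os} and Theorem \ref{Cc}. On $(-1,1)$ we have $u(x)=x^2$ and $g=u-\lambda xu'=(1-2\lambda)x^2$. If $\lambda>1/2$, then $g$ takes negative values. If $\lambda<1/2$, then $g(x)/(xf(x))$ is positive on $(0,1)$ and tends to $0$ as $x\to1$. In both cases Theorem \ref{A}(2) excludes moderate potentials. For $\lambda=1/2$ take $V=2x^2$.

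(3) Existence follows from Theorem \ref{Cc}. When $|b|>1$, the function $g$ is smooth near $0$, with $g(0)=0$ and $g'(0)=-\int y^{-1}f(y)\,dy\ne0$. So it takes negative values, and Theorem \ref{A}(2) applies.
\end{proof}

\end{document}
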